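# The cost of ignoring uncertainty in network pricing with diffusion process demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer can respond to random demand by continually re-solving a deterministic pricing problem. Riseth (2017) found numerically that this is almost optimal for one product under geometric Brownian demand, and asked why. We answer the question for networks of products and resources, in the limit of small volatility $\sigma$. We assume that demand is driven by observed, correlated geometric Brownian motions, that revenue is smooth and strongly concave, and that the attainable demand rates form polytopes. The deterministic problem may be degenerate.

If the noise can move the usage of the scarce resources in every direction, the loss against the optimal policy obeys a trichotomy. At each fixed stock level it is $O(\sigma^4)$, or of exact order $\sigma^2$, or of exact order $\sigma$, and the deterministic problem alone decides which. The first case holds at almost every stock level. The last occurs precisely when a small change in stock moves prices, at first order, off a bound that has a positive multiplier. Such a loss can be avoided: on every network, an explicit policy comes within $O(\sigma^2\log^{1/3}(1/\sigma))$ of a retailer with a perfect forecast. Under the same condition on the noise, we determine when this order is sharp.

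## 1 Introduction

Consider a retailer who sells several products over a season, drawing on shared stock that cannot be replenished. The optimal prices solve a stochastic control problem with one state variable for every resource and every source of randomness. A common shortcut is to treat the current forecast as certain, compute the best deterministic prices, and repeat as the forecast changes. This article studies how much the shortcut costs.

Riseth (2017) modelled sales as a continuum, with demand multiplied by a geometric Brownian motion. His simulations and formal asymptotics for a single product indicate that the deterministic policy loses very little, and that uncertainty matters mostly near a kink in the pricing function. He asked why the effect is so small, whether constraints on prices can enlarge it, and how the model behaves with several products.

Most work on re-solving concerns independent arrivals, following Gallego and van Ryzin (1997). Under non-degeneracy assumptions, Jasin (2014) proved a logarithmic loss and Wang and Wang (2022) a bounded one. The latter treat the kink only numerically. For accept-or-reject decisions, degeneracy can make re-solving fail, and modified policies repair it (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021; Jiang, Ma and Zhang, 2022).

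Persistent demand shocks do not average out in a large market. For a class of such models, Chen and Farias (2013) and Ciocan and Farias (2012) prove constant-factor guarantees. Cetin, Chen and Goldberg (2025) show by example that re-solving can lose a fixed share of revenue under strong correlations. In control theory, ignoring noise is exactly optimal for linear-quadratic problems (Simon, 1956). It costs $O(\sigma^4)$ in sufficiently smooth problems (Fleming, 1971; Messerer et al., 2024). Those results do not cover the changes of active constraints that stock limits and price floors produce.

We classify the order of the loss without assuming independent constraints, unique shadow prices or strict complementarity. The mechanism is that optimal shadow prices are martingales (see Akan and Ata, 2009). If the deterministic shadow price is linear in the forecast to first order, it is within $O(\sigma^2)$ of a martingale, and the loss is the square of that error. The harder part is the converse. We show that a loss of $o(\sigma^2)$ forces this linearity, so that no order strictly between $\sigma^2$ and $\sigma^4$ occurs. We also identify when a price floor raises the loss to order $\sigma$.

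Sections 2 and 3 set up the model and the pricing problem. Section 4 describes the deterministic system near a given stock level. Section 5 states the classification and applies it to Riseth's demand functions, and Section 6 gives the policy that avoids first-order losses. Section 7 concludes, and the proofs are in the appendix.

## 2 Modelling a network with uncertain demand

Time runs over $[0,1]$. There are $m$ resources with initial stock $s\in\mathbb R^m_{>0}$, and $n$ market segments, each buying one or more products. Let $W$ be an $n$-dimensional Brownian motion with non-singular covariance $\Sigma$ and natural filtration $(\mathcal F_t)$. The size of segment $k$ is the martingale
$$G_k(t)=\exp\big(\sigma W_k(t)-\tfrac12\sigma^2\Sigma_{kk}t\big),$$
which the retailer observes.

At prices $a$, segment $k$ buys at the vector rate $G_k(t)q_k(a)$. We take $q_k$ to be invertible and use $x_k=q_k(a)$ as the control. It ranges over a set $X_k$ and earns revenue at rate $G_kr_k(x_k)$. It uses resources at rate $G_kA_kx_k$, where $A_k$ is a non-negative matrix. A handling cost $\chi\cdot S(1)$ for unsold stock is included, up to a constant, by adding $\chi\cdot A_kx_k$ to $r_k$. Write $X=\prod_kX_k$.

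**Assumption 2.1.** Each $X_k$ is a full-dimensional polytope in the non-negative orthant and contains $0$. Each $r_k$ is continuous and strongly concave on $X_k$, with $r_k(0)=0$. It extends to a $C^3$ function near every point that occurs in a solution of (1) below with $z,g>0$.

This assumption holds throughout. It allows linear demand with cross-price effects and strictly concave revenue, as well as exponential demand, with or without price floors. We call the faces of $X$ *price bounds*. A single segment with many products describes a common demand factor.

## 3 Formulation of the pricing problem

A policy is a progressively measurable process $x(t)\in X$ for which
$$S(t)=s-\int_0^t\sum_kG_kA_kx_k\,du$$
stays non-negative. Its profit is $P(x)=\int_0^1\sum_kG_kr_k(x_k)\,dt$. The optimal expected profit is $V=\sup_x\mathbb E P(x)$.

For stock per unit time $z>0$ and market sizes $g>0$, the deterministic problem is
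$$v(z,g)=\max\Big\{\sum_kg_kr_k(x_k):\ x\in X,\ \sum_kg_kA_kx_k\le z\Big\}.\tag{1}$$
Its maximizer $x^D(z,g)$ is unique and continuous. It is locally Lipschitz by Lemma 4.1(a), whose proof applies at any base point.

**Definition 3.1.** The *deterministic policy* is $x(t)=x^D(z(t),G(t))$, where $z(t)=S(t)/(1-t)$. Its expected profit is $V^D$, and its *loss* is $\Delta(\sigma)=V-V^D$.

Under this policy, $(1-t)z'(t)$ equals the slack in (1). Thus $z$ is non-decreasing, as in Chen and Farias (2013), and
$$V^D\ge\mathbb E\int_0^1v(s,G(t))\,dt.\tag{2}$$
A retailer who knows the whole path of $G$ does best with constant prices, by concavity. That retailer earns $V^F=\mathbb E\,v(s,\bar G)\ge V$, where $\bar G=\int_0^1G\,dt$.

All asymptotics are for $\sigma\to0$ with the other data fixed, including $s$.

## 4 The deterministic system near a given stock level

Let $\bar x=x^D(s,\mathbf 1)$, $\bar r_k=r_k(\bar x_k)$ and $A=[A_1\cdots A_n]$. Let $c$ and $-Q$ be the gradient and Hessian of $\sum_kr_k$ at $\bar x$, and write $|p|_Q^2=p\cdot Qp$. Let $U$ be the matrix with columns $A_k\bar x_k$.

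In the variables $\eta_k=g_k(x_k-\bar x_k)$, resource usage is $Ug+A\eta$ and revenue is $g\cdot\bar r+\rho(\eta,g)$. By strong concavity there is $\kappa>0$ such that
$$\rho(\eta,g):=\sum_kg_k\big[r_k(\bar x_k+\eta_k/g_k)-\bar r_k\big]\le c\cdot\eta-\kappa\sum_k|\eta_k|^2/g_k.\tag{3}$$

Let $I$ be the set of resources exhausted by $\bar x$. The vectors $b$, $\beta$ and $B$ below belong to $\mathbb R^I$. In formulas involving them, $A$, $U$, $z$ and $S$ are restricted to the rows in $I$.

Let $T$ and $N$ be the tangent and normal cones of $X$ at $\bar x$. The set of shadow prices is
$$\Lambda=\{\lambda\ge0:\ \lambda_i=0\text{ for }i\notin I,\ \ \nu_\lambda:=c-A^\top\lambda\in N\}.$$
It is non-empty because the constraints are linear. Linear programming duality gives
$$\ell(b):=\min_{\lambda\in\Lambda}\lambda\cdot b=\max\{c\cdot\eta:\ \eta\in T,\ A\eta\le b\}.\tag{4}$$
Large multiples of $-\bar x$ are feasible in (4). So $\ell$ is finite everywhere and $\Lambda$ is a polytope.

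Let $\xi(b)$ be the maximizer in (4) of least $Q$-norm, and put $\phi(b)=\frac12|\xi(b)|_Q^2$. The map $\xi$ is positively homogeneous and Lipschitz. It is the directional derivative of $x^D$ with respect to stock, as the next lemma shows. The lemma is in the spirit of Mangasarian and Meyer (1979) and Bonnans and Shapiro (2000).

**Lemma 4.1.** *There are $\epsilon,C>0$ with the following properties. Consider pairs $(z,g)$ with $|g-\mathbf 1|\le\epsilon$ and $z_i\ge s_i-\epsilon$ for $i\notin I$. Put $b=z-Ug$, and let $\eta$ correspond to $x^D(z,g)$.*

*(a) If two such pairs have $|\eta|,|\eta'|\le\epsilon$, then $|\eta-\eta'|\le C(|b-b'|+|g-g'|)$.*

*(b) If $|b|\le\epsilon$, then $\eta$ is a maximizer in (4), and $|\eta-\xi(b)|\le C|b|\,(|b|+|g-\mathbf 1|)$.*

In particular, small changes of stock outside $I$ have no effect, and
$$v(s+b,\mathbf 1)=v(s,\mathbf 1)+\ell(b)-\phi(b)+O(|b|^3).$$

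The moves that stay on every price bound with a positive multiplier form the cone
$$K=\{\eta\in T:\ \nu_\lambda\cdot\eta=0\text{ for all }\lambda\in\Lambda\}.$$

**Definition 4.2.** The stock level $s$ is

- *smooth* if $v(\cdot,\mathbf 1)$ has a second-order Taylor expansion at $s$, that is, if $\Lambda$ is a single point and $\phi$ is a quadratic form;
- *releasing* if $\xi(b)\notin K$ for some $b$;
- a *kink* otherwise.

The release is *forced* if, for some $b$, no maximizer in (4) lies in $K$.

When $\Lambda$ is a single point, complementary slackness gives $\xi(b)\in K$ for all $b$. The three classes are therefore disjoint. Since $v(\cdot,\mathbf 1)$ is concave, Alexandrov's theorem shows that Lebesgue-almost every $s$ is smooth.

## 5 Impact of uncertainty

We say that the noise *spans* if the rows of $U$ indexed by $I$ are linearly independent. This always holds for one resource. It also holds if each scarce resource has a segment with positive sales that uses that resource alone.

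**Result 1.** *Suppose that the noise spans.*

*(i) If $s$ is releasing, then $\Delta(\sigma)=c_1\sigma+o(\sigma)$, where $c_1>0$ is given by (13).*

*(ii) If $s$ is a kink, then $\Delta(\sigma)\asymp\sigma^2$.*

*(iii) If $s$ is smooth, then $\Delta(\sigma)=O(\sigma^4)$.*

Here $\asymp$ means that the ratio stays between two positive constants. Much of the classification survives without spanning, for instance with a single demand factor or with more scarce resources than products.

**Result 2.** *The following hold whether or not the noise spans.*

*(a) If $s$ is smooth, then $\Delta=O(\sigma^4)$. If $s$ is not releasing, then $\Delta\le V^F-V^D=O(\sigma^2)$.*

*(b) Suppose that $v$ is $C^3$ near $(s,\mathbf 1)$ and that $\lambda(g)=\nabla_{z_I}v(s,g)$ has positive entries at $g=\mathbf 1$. Put $H=-\nabla^2_{z_I}v(s,\mathbf 1)$ and $d=\frac12\sum_{k,l}\Sigma_{kl}\partial_k\partial_l\lambda(\mathbf 1)$. Then*
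$$\Delta=\frac{\sigma^4}{24}\,d\cdot H^{-1}d+o(\sigma^4).$$

*(c) Suppose that $\nu_\lambda$ lies in the relative interior of $N$ for every $\lambda\in\Lambda$, as happens when no price bound is active. If $x^D(s,\cdot)$ is differentiable at $\mathbf 1$, then $\Delta=O(\sigma^4)$. Otherwise $\Delta\asymp\sigma^2$.*

**Example 5.1 (linear demand).** Take Riseth's model with $q(a)=q_1-a$, prices in $[0,q_1]$ and handling cost $\chi$. Then $r(x)=(q_1+\chi-x)x$ on $[0,q_1]$. Put $s^*=\min\{q_1,(q_1+\chi)/2\}$. Results 1 and 2 give the following losses.

| Stock level | Loss $\Delta(\sigma)$ |
|---|---|
| $s<s^*$ | $s^2\sigma^4/12+o(\sigma^4)$ |
| $s>s^*$ | $o(\sigma^4)$ |
| $s=s^*$ and $\chi\le q_1$ | $\asymp\sigma^2$ |
| $s=s^*$ and $\chi>q_1$ | $\asymp\sigma$ |

In the first row, $H=2$ and $d=-2s$. Riseth's simulations belong to the third row. In the fourth row the price floor binds.

**Example 5.2 (exponential demand).** Take $q(a)=q_1e^{-a}$ with $a\in[0,\infty]$, and put $s^*=q_1\min\{1,e^{\chi-1}\}$. For $s<s^*$ we have $H=1/s$ and $d=-1/2$, so $\Delta\sim s\sigma^4/96$. At $s=s^*$ the loss has order $\sigma^2$ if $\chi\le1$, and order $\sigma$ if $\chi>1$.

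**Example 5.3 (non-unique shadow prices).** With one resource, a non-trivial interval $\Lambda$ gives $K\subset\ker A$. The release is then forced, as any $b<0$ shows. Such a stock level is not an accident: the deterministic model recommends buying exactly this amount whenever the unit cost, including handling, lies in $\Lambda$.

Networks behave differently. Take two scarce resources and three one-product segments: a local product for each resource, and a bundle that uses both. Let the bundle have an interior price and marginal revenue $c_0>0$. Let the local products sit at their price floors, with marginal revenues above $c_0$. Then $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=c_0\}$, and only the bundle responds to $b$, by $\min(b_1,b_2)$. So $v$ is not differentiable, yet the loss has order $\sigma^2$.

## 6 A cautious policy and the value of a perfect forecast

At a releasing stock level, the deterministic policy leaves a price floor as soon as the forecast suggests doing so. If the forecast later reverts, the floor prevents the missed sales from being recovered. The remedy is to make only those adjustments that are almost certain to be needed. Related safety margins appear in the threshold policies cited in Section 1 and in the monotone policies of Chen and Jasin.

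Put $\beta(t)=-U(G(t)-\mathbf 1)$, $\bar\beta=\int_0^1\beta\,dt$, $t_j=1-2^{-j}$ and $L=\log(1/\sigma)$. Let the columns of a matrix $\Xi$ generate the cone $T$. Let $w(b)$ be the least-norm non-negative solution of $\Xi w=\xi(b)$. For a large constant $C_0$, define forecasts and margins
$$\hat\beta_j=\int_0^{t_j}\beta\,dt+(1-t_j)\beta(t_j),\qquad e_j=C_0\,\sigma\,2^{-3j/2}\sqrt{j+L}.$$
Set $Y_{-1}=0$ and $Y_j=\max\{Y_{j-1},\,w(\hat\beta_j)-e_j\mathbf 1\}$, coordinate by coordinate. The *cautious policy* uses
$$\eta(t)=2^{j+1}\,\Xi\,(Y_j-Y_{j-1})\qquad\text{for }t_j\le t<t_{j+1}.$$
It stops all sales if this prescription leaves $X$ or a resource runs out.

**Result 3.** *At every stock level, the cautious policy earns $V^F-O(\sigma^2L^{1/3})$ in expectation. If there is no forced release, then $V^F-V=O(\sigma^2)$. If there is a forced release and the noise spans, then*
$$V^F-V\asymp\sigma^2\log^{1/3}(1/\sigma).$$

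The last statement applies to the fourth row of Example 5.1.

## 7 Conclusion

Under Assumption 2.1, ignoring a small demand volatility costs $O(\sigma^4)$ at almost every stock level of every network. When the noise spans, the exceptional levels cost exactly order $\sigma^2$ or order $\sigma$. A linear and a quadratic program, parametrized by $b$, distinguish the cases. First-order losses come only from price bounds, and a cautious policy removes them.

Our estimates are not uniform in the stock level. The classification is also incomplete when the noise does not span and the price bounds fail the condition in Result 2(c). Discrete price ladders, monotone price paths and unobserved demand factors lie outside the model.

## Appendix: Asymptotic analysis

The letter $C$ denotes constants that do not depend on $\sigma$. An event is *negligible* if its probability is $O(\sigma^p)$ for every $p$. Profits are bounded by $C\sup|G|$, so negligible events affect none of our expansions.

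We use two facts about non-empty polyhedra $\{y:Dy\le e\}$ with a fixed matrix $D$.

- The distance from $y$ to the polyhedron is at most $C|(Dy-e)^+|$ (Hoffman, 1952).
- The projection of $y$ onto it is Lipschitz in $(y,e)$ (Yen, 1995).

The second fact shows that $\xi$ and $w$ are Lipschitz.

Fix $\lambda^\circ$ in the relative interior of $\Lambda$. Put $\nu^\circ=\nu_{\lambda^\circ}$ and $I^+=\{i:\lambda_i^\circ>0\}$. Then $K=T\cap(\nu^\circ)^\perp$, and every $\lambda\in\Lambda$ vanishes outside $I^+$.

Let $\mathcal R\subset\mathbb R^I$ be the range of $U$ restricted to the rows in $I$. Spanning means that $\mathcal R=\mathbb R^I$. The process $B=-UW$ is a non-degenerate Brownian motion in $\mathcal R$. Put $\bar B=\int_0^1B\,dt$, and note that $\mathbb E|\bar\beta-\sigma\bar B|=O(\sigma^2)$.

### A.1 Proof of Lemma 4.1

(a) When $\eta$ is small, all constraints other than $\eta\in T$ and $A\eta\le b$ are slack. For $\alpha>0$, the optimum $\eta$ is therefore the projection of $\eta+\alpha\nabla_\eta\rho(\eta,g)$ onto this polyhedron. For small $\alpha$, the map $\eta\mapsto\eta+\alpha\nabla_\eta\rho$ is a contraction near $0$, and it is Lipschitz in $g$. Yen's estimate gives the claim.

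(b) The point $\xi(b)$ is feasible and has $\rho\ge\ell(b)-C|b|^2$. By (3), it follows that $|\eta|\le C|b|$.

Put $\delta=\ell(b)-c\cdot\eta\ge0$. Hoffman's bound gives a maximizer $\eta'$ in (4) with $|\eta'-\eta|\le C\delta$. This point is small, hence feasible, and
$$\rho(\eta',g)-\rho(\eta,g)\ge\delta(1-C|b|).$$
Thus $\delta=0$.

Now $\nabla_\eta\rho(\eta,g)=c-Q\eta+e$ with $|e|\le C|b|(|b|+|g-\mathbf 1|)$. Optimality gives $\nabla_\eta\rho\cdot(\xi-\eta)\le0$ and $Q\xi\cdot(\xi-\eta)\le0$. Adding these and using $c\cdot(\xi-\eta)=0$ gives $|\xi-\eta|_Q^2\le|e|\,|\xi-\eta|$. ∎

### A.2 The path of the deterministic policy

Let $\Theta_j$ be the oscillation of $G$ on $[t_j,t_{j+1}]$, and put $\Theta=\sum_{j\ge0}\Theta_j$. The Burkholder–Davis–Gundy inequality gives $\|\Theta\|_{L^p}\le C_p\sigma$ for every $p$. So $\{\Theta>\epsilon'\}$ is negligible for each $\epsilon'>0$.

Let $b(t)$ solve
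$$b(t)=B(t)+\int_0^t\frac{b(u)-A\xi(b(u))}{1-u}\,du,\qquad t<1.\tag{5}$$
The drift is Lipschitz on $[0,\frac12]$. If the noise spans, Girsanov's theorem therefore shows that $b$ and $B$ have equivalent laws on that interval.

**Lemma A.1.** *Let $\eta(t)$ correspond to the deterministic policy. For some $\epsilon'>0$, we have $\sup_t|\eta(t)|\le C\Theta$ on $\{\Theta\le\epsilon'\}$. Moreover $\eta/\sigma\to\xi(b)$ in $L^1(dt\times d\mathbb P)$. The convergence is uniform on each set $\{t\le t^*,\ \sup|W|\le M\}$ with $t^*<1$.*

*Proof.* Suppose that $G$ were frozen at time $t_j$. Only the slack coordinates of $z$ would then grow, so the optimizer would remain $\eta(t_j)$. Compare the true path with this frozen one on $[t_j,t_{j+1}]$, where $\int dt/(1-t)=\log2$. As long as $|\eta|\le\epsilon$, Lemma 4.1(a) and Gronwall's inequality give $|\eta(t)-\eta(t_j)|\le C\Theta_j$. Summing over $j$ proves the first claim, and shows that $|\eta|$ never reaches $\epsilon$ if $\epsilon'$ is small.

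The process $b^\sigma=z-UG$ satisfies
$$b^\sigma(t)=\beta(t)+\int_0^t\frac{b^\sigma-A\eta}{1-u}\,du.$$
Also, $\beta/\sigma\to B$ uniformly on $\{\sup|W|\le M\}$. Lemma 4.1(b) and Gronwall's inequality give the uniform convergence. The first claim supplies uniform integrability. ∎

### A.3 Fourth-order bounds

Put $h_k(\mu)=\max_{x\in X_k}\{r_k(x)-\mu\cdot A_kx\}$. For a bounded martingale $\mu\ge0$, define
$$\mathcal D(\mu)=\mathbb E\int_0^1\big[s\cdot\mu+G\cdot h(\mu)\big]dt.$$
For any progressively measurable $x(t)\in X$, the martingale property gives
$$\mathcal D(\mu)-\mathbb EP(x)=\mathbb E\int_0^1\Gamma\,dt+\mathbb E[\mu(1)\cdot S(1)],\tag{6}$$
where
$$\Gamma=\sum_kG_k\big[h_k(\mu)-r_k(x_k)+\mu\cdot A_kx_k\big]\ge0.$$
In particular, $V\le\mathcal D(\mu)$.

If $\lambda^\circ\cdot b=\ell(b)$, complementary slackness shows that $\xi(b)$ solves
$$\phi(b)=\min\Big\{\tfrac12|p|_Q^2:\ p\in K,\ (Ap)_i=b_i\text{ on }I^+,\ (Ap)_i\le b_i\text{ on }I\setminus I^+\Big\}.\tag{7}$$
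This applies to every $b\in\mathcal R$ if $\ell$ is linear on $\mathcal R$. We say that a vector $\pi$ *supports* $b$ if $\xi(b)$ minimizes $\frac12|p|_Q^2+\pi\cdot Ap$ over $K$.

**Lemma A.2.** *Suppose that $\ell$ is linear on $\mathcal R$. Suppose also that there is a linear map $J$ such that, for each $b\in\mathcal R$, the vector $Jb$ supports $b$ and vanishes outside $I^+$. Then $\Delta=O(\sigma^4)$.*

*Proof.* For $g$ near $\mathbf 1$, put
$$b=-U(g-\mathbf 1),\qquad\mu(g)=\lambda^\circ+Jb\ge0,\qquad x_k^g=\bar x_k+\xi_k(b)/g_k.$$
The point $x^g$ is feasible for $v(s,g)$ and exhausts the resources in $I^+$.

The vector $\nu^1=-Q\xi(b)-A^\top Jb$ is orthogonal to $\xi(b)$ and lies in the polar cone of $K$. That cone is $N+\mathbb R\nu^\circ$, the tangent cone of $N$ at $\nu^\circ$. Since $N$ is polyhedral, $\nu=\nu^\circ+\nu^1$ lies in $N$ for small $b$. Also $\nu\cdot\xi(b)=0$. The cones $T$ and $N$ are products over the segments, so $\nu_k\cdot(x-x_k^g)\le0$ for all $x\in X_k$.

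Taylor's theorem gives $\nabla r_k(x_k^g)-A_k^\top\mu(g)=\nu_k+O(|g-\mathbf 1|^2)$. Strong concavity then yields
$$h_k(\mu(g))\le r_k(x_k^g)-\mu(g)\cdot A_kx_k^g+C|g-\mathbf 1|^4.$$
Summing with weights $g_k$, we obtain
$$s\cdot\mu(g)+g\cdot h(\mu(g))\le v(s,g)+C|g-\mathbf 1|^4.$$
The map $\mu(\cdot)$ is affine. So $\mu(G(t))$, stopped when $G$ leaves a small ball about $\mathbf 1$, is a bounded non-negative martingale. Exit is negligible. Combining $V\le\mathcal D(\mu)$ with (2) completes the proof. ∎

*Smooth stock levels.* Here (7) holds for all $b$. A Lagrange multiplier of (7) supports $b$. It equals $-\nabla\phi(b)$, which is linear in $b$. Its entries on $I\setminus I^+$ are non-negative for all $b$, so they vanish. Lemma A.2 proves Result 1(iii) and the first claim of Result 2(a).

*The first claim of Result 2(c).* Here $T\cap\nu_\lambda^\perp=N^\perp$ for every $\lambda\in\Lambda$. So $K=N^\perp$ is a subspace, and $s$ is not releasing, by complementary slackness. By Lemma 4.1(b), $x^D(s,\cdot)$ is differentiable at $\mathbf 1$ exactly when $\xi$ is linear on $\mathcal R$. Assume this. Then $\ell=c\cdot\xi$ is linear on $\mathcal R$ too.

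For $b\in\mathcal R$, let $\pi(b)$ be a multiplier of (7). Then $Q\xi(b)+A^\top\pi(b)\perp K$, and $\pi(b)\ge0$ on $I\setminus I^+$. The sum $y=\pi(b)+\pi(-b)$ has $A^\top y\in\operatorname{span}N$, so $\lambda^\circ+\delta y\in\Lambda$ for small $\delta>0$. Hence $y$, and with it $\pi(b)$, vanishes outside $I^+$. Set $J=\pi$ on a basis of $\mathcal R$, extend linearly, and apply Lemma A.2.

*Result 2(b).* We have $A\xi(b)=b$, so $H=\nabla^2\phi$ is positive definite. Until $G$ leaves a small ball, the deterministic policy keeps $z_I=s_I$. Thus (2) is an equality up to a negligible event. By Itô's formula, the stopped process $\lambda(G(t))$ is a martingale plus $\sigma^2(td+o(1))$. The $o(1)$ term is bounded and tends to zero in probability.

For the upper bound, let $\mu$ be this martingale plus $\sigma^2d/2$. Then
$$\mu-\lambda(G)=\sigma^2\big((\tfrac12-t)d+o(1)\big).$$
Since $g\cdot h(\mu)=\sup_z\{v(z,g)-\mu\cdot z\}$, expanding this Legendre transform gives
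$$\mathcal D(\mu)-V^D=\frac{\sigma^4}{2}\,d\cdot H^{-1}d\int_0^1(\tfrac12-t)^2dt+o(\sigma^4).$$

For the lower bound, use the policy $x^D\big(s+\sigma^2(t-\frac12)H^{-1}d,\,G(t)\big)$. It is feasible because the perturbation integrates to zero. Expanding $v$ in $z$ shows that it gains $\sigma^4(\frac1{12}-\frac1{24})\,d\cdot H^{-1}d+o(\sigma^4)$ over $V^D$. ∎

### A.4 Second-order upper bounds

Every policy has $S_I(1)=\bar\beta-A\int_0^1\eta\,dt$. So, for every $\lambda\in\Lambda$ and on every path,
$$c\cdot\int_0^1\eta\,dt=\lambda\cdot\bar\beta-Z_\lambda,\qquad Z_\lambda:=\lambda\cdot S(1)-\int_0^1\nu_\lambda\cdot\eta\,dt\ge0.\tag{8}$$
From (3) we get $v(s,\bar G)\le\bar G\cdot\bar r+\ell(\bar\beta)$. Together with Lemma 4.1(b), this gives
$$V^F=v(s,\mathbf 1)+\sigma\,\mathbb E\ell(\bar B)+O(\sigma^2).\tag{9}$$

Suppose that $s$ is not releasing, and follow the deterministic policy on a path where $\Theta$ is small. The point $\eta(t)$ stays optimal if $b^\sigma(t)$ is lowered to any $b'\ge A\eta(t)$. We use this twice.

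First take $b'=A\eta(t)$. Lemmas 4.1(b) and A.1 give $\operatorname{dist}(\eta(t),K)\le C\Theta^2$ for all $t$.

Next, if $S_i(1)>0$ then $b_i^\sigma(t)\to\infty$. For $t$ close to $1$, we may therefore take a small $b'$ that leaves all such $i\in I$ slack. By Lemma 4.1(b), $\eta(t)$ maximizes (4) for this $b'$. The corresponding dual solution $\lambda\in\Lambda$ satisfies $\lambda\cdot S(1)=0$.

For this $\lambda$ we have $Z_\lambda\le C\Theta^2$, and so
$$P\ge\bar G\cdot\bar r+\lambda\cdot\bar\beta-C\Theta^2\ge v(s,\bar G)-C\Theta^2.$$
Taking expectations completes Result 2(a). It also gives the $O(\sigma^2)$ bounds in Results 1(ii) and 2(c).

Now suppose only that there is no forced release. Let $\xi_K(b)$ be the maximizer in (4) of least $Q$-norm among those in $K$. Use the feedback $\eta=\xi_K(z-UG)$, and stop all sales if it becomes infeasible. The map $\xi_K$ is Lipschitz. It is unchanged when slack constraints are relaxed, because this changes neither $\ell$ nor the feasible set near $\xi_K(b)$. The freezing argument of Lemma A.1 therefore gives $|\eta|\le C\Theta$.

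This time $\eta(t)$ lies in $K$ and maximizes (4) exactly. As above, some $\lambda$ has $Z_\lambda=0$. Hence $V^F-V=O(\sigma^2)$. ∎

### A.5 The remaining claims of Result 3

*The cautious policy.* By Gaussian tail bounds, with probability $1-O(\sigma^4)$ the oscillation of $W$ on $[t_j,1]$ is at most $C2^{-j/2}\sqrt{j+L}$ for all $j$. The complementary event contributes $O(\sigma^2)$ to the profit, by the Cauchy–Schwarz inequality.

On the good event, $|w(\hat\beta_j)-w(\bar\beta)|\le e_j$ for all $j$, provided $C_0$ is large. Hence
$$w(\bar\beta)-2e_j\mathbf 1\le Y_j\le w(\bar\beta),\qquad|Y_j-Y_{j-1}|\le C\min\{|\bar\beta|,e_j\}.$$
It follows that $\eta(t)\in T$ and $|\eta(t)|\le C\sigma\sqrt L$, so the prescription stays in $X$. Also $\int_0^1\eta\,dt=\xi(\bar\beta)$, so $S(1)\ge0$. Each resource in $I$ is used at a positive rate, so none runs out before time $1$.

The profit on this event is at least $v(s,\bar G)-C\int_0^1|\eta|^2dt$. The expectation of the integral over the event is at most
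$$C\sigma^2\sum_{j\ge0}2^j\min\{1,\,2^{-3j}(j+L)\}\le C\sigma^2L^{1/3}.\tag{10}$$

*The lower bound.* Assume spanning and a forced release. Let $\lambda^*$ be the almost surely unique vertex of $\Lambda$ that minimizes $\lambda\cdot\bar B$. Take a policy within $\sigma^2$ of optimal. By (3), (8), (9) and (10),
$$\mathbb EZ_{\lambda^*}+\kappa\,\mathbb E\int_0^1\sum_k\frac{|\eta_k|^2}{G_k}\,dt\le V^F-V+C\sigma^2=O(\sigma^2L^{1/3}).\tag{11}$$

Consider the function
$$b\mapsto\min_{p\in K}\big\{|(Ap-b)^+|_1+(\ell(b)-c\cdot p)^+\big\}.$$
The minimum is attained, since it is a linear program. The function is Lipschitz, and it is positive somewhere because the release is forced. So it exceeds some $\delta>0$ on an open ball $\mathcal U$. Choose $M$ so that the event $\Omega_0=\{\sup|W|\le M,\ \bar B\in\mathcal U\}$ has positive probability.

The vector $p=\sigma^{-1}\int_0^1\eta\,dt$ satisfies $Ap\le\bar\beta/\sigma$. By (8) and (11), $c\cdot p\to\ell(\bar B)$ in probability. So $\operatorname{dist}(p,K)\ge\delta/C$ on $\Omega_0$, apart from an event of vanishing probability.

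Put $\tau=C_1L^{-1/3}$. Suppose that $t\le1-\tau$ and $\sup_{u\le t}|W(u)|\le M$. Given $\mathcal F_t$, the vector $\bar B$ is Gaussian with bounded mean and covariance of order $(1-t)^3$. Each vertex of $\Lambda$ is the unique minimizer on some fixed ball. So each has conditional probability at least $C^{-1}e^{-C/\tau^3}$ of being $\lambda^*$. This exceeds $\sqrt\sigma$ if $C_1$ is large.

For $\eta\in T$, Hoffman's bound gives $\operatorname{dist}(\eta,K)\le-C\sum_\lambda\nu_\lambda\cdot\eta$, where the sum is over the vertices. Consequently
$$\mathbb E\Big[1_{\Omega_0}\int_0^{1-\tau}\operatorname{dist}(\eta,K)\,dt\Big]\le C\sigma^{-1/2}\,\mathbb EZ_{\lambda^*}=o(\sigma).\tag{12}$$
Since $K$ is a convex cone, we conclude that $|\int_{1-\tau}^1\eta\,dt|\ge\sigma/C$ on a subset of $\Omega_0$ whose probability stays bounded away from zero. By the Cauchy–Schwarz inequality, the left side of (11) is at least $\sigma^2/(C\tau)$. Hence $V^F-V\ge\sigma^2L^{1/3}/C$ for small $\sigma$. ∎

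### A.6 Proof of Result 1(i)

By (9) and (10), $V=v(s,\mathbf 1)+\sigma\mathbb E\ell(\bar B)+o(\sigma)$. Lemma A.1 and $c\cdot\xi=\ell$ give the corresponding expansion of $V^D$. Thus $\Delta=c_1\sigma+o(\sigma)$, where
$$c_1=\mathbb E\Big[\ell(\bar B)-\int_0^1\ell(b(t))\,dt\Big].\tag{13}$$

The vector $\bar B-A\int_0^1\xi(b)\,dt$ is non-negative, since it is the limit of $S_I(1)/\sigma$. With $\lambda^*$ as in A.5, it follows that
$$c_1\ge\mathbb E\int_0^1-\nu_{\lambda^*}\cdot\xi(b(t))\,dt.$$
The integrand is non-negative. Since $s$ is releasing, some vertex $\lambda$ has $\nu_\lambda\cdot\xi<0$ on a non-empty open set. For $0<t\le\frac12$, the point $b(t)$ lies in this set with positive probability. Given $\mathcal F_t$, the event $\lambda^*=\lambda$ has positive probability. Hence $c_1>0$. ∎

### A.7 Second-order lower bounds

We first show that a loss of $o(\sigma^2)$ produces a martingale that supports the limiting path (5).

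**Lemma A.3.** *Suppose that $s$ is not releasing and that $\liminf\Delta/\sigma^2=0$. Then there is a continuous martingale $\pi$ on $[0,1)$, vanishing outside $I^+$, such that $\pi(t)$ supports $b(t)$ for all $t$.*

*Proof.* We work along a sequence on which $\Delta=o(\sigma^2)$.

*Step 1: a bounded dual solution.* Consider $\mathbb E[P(x)+\mu(1)\cdot S(1)]$, where $x$ is any progressively measurable process in $X$ and $\mu(1)$ takes values in $[0,\sigma^{-4}]^m$. This is concave and $L^2$-continuous in $x$. It is affine and weakly continuous in $\mu(1)$, which ranges over a weakly compact subset of $L^2$. Sion's (1958) minimax theorem gives a martingale $\mu$ with entries in $[0,\sigma^{-4}]$ and
$$\mathcal D(\mu)=\sup_x\mathbb E\big[P(x)-\sigma^{-4}|S(1)^-|_1\big].$$

Given $x$, run $(1-\sigma^3)x$ until a resource is exhausted. This is a feasible policy. By concavity, the scaling costs $O(\sigma^3)$. Early stopping requires $|S(1)^-|_1\ge\sigma^3\min_is_i$ under $x$. In that case the penalty exceeds the lost profit, outside a negligible event. Thus $\mathcal D(\mu)\le V+C\sigma^3$.

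Applying (6) to the deterministic policy, we obtain
$$\mathbb E\int_0^1\Gamma\,dt+\mathbb E[\mu(1)\cdot S(1)]=o(\sigma^2).\tag{14}$$
For $i\notin I$, Lemma A.1 bounds $S_i(1)$ away from zero outside a negligible event. So $\mathbb E\mu_i(t)=o(\sigma^2)$ for these $i$.

*Step 2: compactness.* Put $\nu=c-A^\top\mu$. When $\Theta$ is small, compare $\eta$ with $\eta+\theta\sigma p$, where $p\in T$ is a unit vector and $0<\theta\le1$. This gives
$$\Gamma\ge\theta\sigma\,\nu\cdot p-C\theta\sigma(|\eta|+\theta\sigma).$$
Maximizing over $p$ bounds $\operatorname{dist}(\nu,N)$. By Hoffman's bound,
$$\operatorname{dist}(\mu,\Lambda)\le C\operatorname{dist}(\nu,N)+C\sum_{i\notin I}\mu_i.$$
Let $\theta\to0$ slowly, and use (14) and Lemma A.1. We find that
$$\sigma^{-1}\operatorname{dist}(\mu,\Lambda)\le C|\xi(b)|+e^\sigma,\qquad e^\sigma\to0\text{ in }L^1(dt\times d\mathbb P).\tag{15}$$
Negligible events are absorbed in $e^\sigma$, because $\mu$ is polynomially bounded.

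Let $\pi^\sigma$ be the component of $(\mu-\lambda^\circ)/\sigma$ orthogonal to $\Lambda-\Lambda$. These martingales are uniformly integrable on $[0,1]\times\Omega$ by (15). So a subsequence has a weak $L^1$ limit $\pi$.

Martingales on $[0,1)$ form a closed subspace of $L^1(dt\times d\mathbb P)$, because the $L^1$ norm of a martingale is non-decreasing in time. Hence $\pi$ is a martingale. It has a continuous version, as the filtration is Brownian.

By (15), $|\pi|\le C|\xi(b)|$, so $\pi(0)=0$. For $i\notin I^+$ we have $\pi_i^\sigma=\mu_i/\sigma\ge0$. Thus $\pi_i$ is a non-negative martingale started at zero, and it vanishes.

*Step 3: the limit supports $b$.* Fix $p\in K$, and work on a set where the convergence in Lemma A.1 is uniform. Write $\xi=\xi(b(t))\in K$. Comparing $\eta$ with $\sigma p$ gives
$$\Gamma\ge\nu\cdot(\sigma p-\eta)+\tfrac12\sigma^2\big(|\xi|_Q^2-|p|_Q^2+o(1)\big).$$
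Let $\lambda$ be the point of $\Lambda$ nearest to $\mu$, so that $\nu=\nu_\lambda+A^\top(\lambda-\mu)$. We have $\nu_\lambda\cdot(\sigma p-\eta)\ge0$. Moreover, $A(p-\xi)$ is orthogonal to $\Lambda-\Lambda$. Therefore
$$\frac{\Gamma}{\sigma^2}\ge\pi^\sigma\cdot A(\xi-p)+\tfrac12\big(|\xi|_Q^2-|p|_Q^2\big)-o(1)\Big(1+\frac{\operatorname{dist}(\mu,\Lambda)}\sigma\Big).$$
Pass to the weak limit using (14) and (15), for a countable dense set of $p\in K$. This proves the claim for almost every $t$, and continuity extends it to all $t$. ∎

**Lemma A.4.** *Let $\psi$ be a positively homogeneous Borel map on $\mathbb R^I$ with $|\psi(b)|\le C|b|$, continuous at almost every point of $\mathcal R$. If $\psi(b(t))$ is a martingale for $0<t\le\frac12$, then $\psi$ agrees almost everywhere on $\mathcal R$ with a linear map.*

*Proof.* By (5) and Gronwall's inequality, $|b(t)-B(t)|\le Ct\sup_{u\le t}|B(u)|$. Brownian scaling and dominated convergence then give
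$$t^{-1/2}\,\mathbb E|\psi(b(t))-\psi(B(t))|\to0\qquad\text{as }t\to0.$$
Apply the martingale property between $t$ and $2t$, rescale, and let $t\to0$. We obtain $\psi(y)=\mathbb E\psi(y+B(1))$ for almost every $y\in\mathcal R$.

The right side is smooth on $\mathcal R$. By continuity it inherits positive homogeneity from $\psi$. A positively homogeneous map that is differentiable at the origin is linear. ∎

*The lower bound in Result 2(c).* Suppose that $\liminf\Delta/\sigma^2=0$. Since $K$ is a subspace, Lemma A.3 makes $\xi(b(t))$ a linear function of $\pi(t)$, and hence a martingale. By Lemma A.4, $\xi$ is linear on $\mathcal R$. So $x^D(s,\cdot)$ is differentiable at $\mathbf 1$. ∎

*The lower bound in Result 1(ii).* Assume that the noise spans, that $s$ is not releasing, and that $\liminf\Delta/\sigma^2=0$. We show that $s$ is smooth.

Suppose first that $\Lambda$ has more than one point. Choose $b^1$ so that the smallest face $\Phi$ of $K$ containing $\xi(b^1)$ has the largest possible dimension. Put $b^*=A\xi(b^1)$, so that $\xi(b^*)=\xi(b^1)$. By continuity and maximality, $\xi(b)$ lies in the relative interior of $\Phi$ for all $b$ near $b^*$.

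Since $\xi(b^1)\in K$, every $\lambda\in\Lambda$ has $\lambda\cdot b^*=c\cdot\xi(b^1)$. Hence $\ell(b^*+y)=\ell(b^*)+\ell(y)$ for all $y$. Take adjacent vertices $\lambda^1,\lambda^2$ of $\Lambda$. Arbitrarily near $b^*$ there is then a ball $\mathcal U$, centred on the hyperplane $(\lambda^1-\lambda^2)\cdot b=0$, on which
$$\ell(b)=\min\{\lambda^1\cdot b,\ \lambda^2\cdot b\}.$$

While $b(t)\in\mathcal U$, the point $\xi(b(t))$ minimizes $\frac12|p|_Q^2+\pi(t)\cdot Ap$ over the linear span of $\Phi$. It is therefore a fixed linear function of $\pi(t)$. So during each visit to $\mathcal U$, the process $\ell(b(t))=c\cdot\xi(b(t))$ coincides with a continuous martingale.

By Tanaka's formula, its finite-variation part is an absolutely continuous process minus a positive multiple of the local time at zero of $(\lambda^1-\lambda^2)\cdot b$. Local time is singular in $t$, so it cannot increase while $b(t)\in\mathcal U$. For the Brownian motion $B$, it does increase there before time $\frac12$ with positive probability. This contradicts the equivalence of the laws of $b$ and $B$. Hence $\Lambda$ is a single point.

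Now (7) holds for every $b$, so $\phi$ is convex and $\pi(t)\cdot A\xi(y)=\pi(t)\cdot y$ for all $y$. Testing Lemma A.3 with $p=\xi(y)$ gives
$$\phi(y)+\pi(t)\cdot y\ge\phi(b(t))+\pi(t)\cdot b(t).$$
Thus $-\pi(t)$ is a subgradient of $\phi$ at $b(t)$.

Let $\psi$ be the least-norm subgradient of $\phi$. It is positively homogeneous and has linear growth. It is continuous wherever $\phi$ is differentiable, which is almost everywhere. Since $b(t)$ has a density for $0<t\le\frac12$, we have $\psi(b(t))=-\pi(t)$ almost surely. By Lemma A.4, $\nabla\phi$ is linear almost everywhere. So $\phi$ is a quadratic form and $s$ is smooth. ∎

## References

Akan, M. and Ata, B. (2009). Bid-price controls for network revenue management: martingale characterization of optimal bid prices. *Mathematics of Operations Research* 34.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

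Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.

Cetin, S., Chen, Y. and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen, Y. and Farias, V. F. (2013). Simple policies for dynamic pricing with imperfect forecasts. *Operations Research* 61.

Chen, Y. and Jasin, S. Simple monotonic readjustment policies with applications to markdown pricing and pricing in the presence of strategic customers. *Operations Research*, doi:10.1287/opre.2020.0774.

Ciocan, D. F. and Farias, V. F. (2012). Model predictive control for dynamic resource allocation. *Mathematics of Operations Research* 37.

Fleming, W. H. (1971). Stochastic control for small noise intensities. *SIAM Journal on Control* 9.

Gallego, G. and van Ryzin, G. (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45.

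Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62.

Jiang, J., Ma, W. and Zhang, J. (2022). Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

Mangasarian, O. L. and Meyer, R. R. (1979). Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization* 17.

Messerer, F., Baumgärtner, K., Lucia, S. and Diehl, M. (2024). Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. *IEEE Control Systems Letters* 8.

Riseth, A. N. (2017). Dynamic pricing in retail with diffusion process demand. arXiv preprint.

Simon, H. A. (1956). Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica* 24.

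Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Vera, A. and Banerjee, S. (2021). The Bayesian prophet: a low-regret framework for online decision making. *Management Science* 67.

Wang, Y. and Wang, H. (2022). Constant regret re-solving heuristics for price-based revenue management. *Operations Research* 70. arXiv:2009.02861.

Yen, N. D. (1995). Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research* 20.
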